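# Online Facility Location with Advice in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Online facility location becomes easier when the algorithm is given a set $S$ of suggested facilities. We ask whether this advice is still needed when the problem is solved again every day. We consider a uniform facility cost $f$, an arbitrary metric, and an oblivious adversary that presents at most $n$ clients per day. We give a randomized algorithm that receives no advice and, for every finite $S$ simultaneously, has expected total cost
$$O\Big(\rho(S)\sum_t \mathrm{OPT}(P_t,S)+f|S|\log n\Big).$$
Here $\mathrm{OPT}(P_t,S)$ is the optimal cost of day $t$ with facilities in $S$, and $\rho(S)$ is the best strict competitive ratio against this benchmark among algorithms that are given $S$. The additive term does not depend on the number of days, and its order is optimal in general. We also give guarantees against multiple and moving advice sets. The same algorithm is $O(\log n/\log\log n)$-competitive on every single day.

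## 1 Introduction

In online facility location, clients arrive one by one in a metric space and must be assigned immediately to open facilities. Opening a facility costs $f$, and each client pays the distance to its facility. For $n$ clients the optimal competitive ratio is $\Theta(\log n/\log\log n)$ [Meyerson, 2001; Fotakis, 2008].

Almanza et al. [2021] showed that advice removes the dependence on $n$. Their algorithm TAKEHEED receives sets $S_1,\dots,S_k$ of suggested facilities, with union $S$. It is $O(\log|S|)$-competitive against the best solution contained in $S$.

Useful advice typically exists because similar instances have been solved before. This suggests the following question.

> *If a new instance arrives every day, can an algorithm that sees only its own past match the guarantee of one that was given the best advice in hindsight?*

Passing all earlier solutions to TAKEHEED does not settle the question, because the pool of suggestions grows with time and the guarantee deteriorates with it. Moreover, the points of $S$ may never appear in the input. Each day locates only some of them, at a precision chosen by the adversary, among clients that may be unrelated to $S$.

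**Our results.** We answer the question positively for uniform costs and oblivious adversaries. Our algorithm, RETRACE, knows neither $S$, nor $n$, nor the metric in advance. Up to a one-time charge of $O(f\log n)$ per suggested facility, it has the following guarantees in expectation.

- For every $S$, it matches up to a constant the strict competitive ratio, against the best solution in $S$, of *every* algorithm that knows $S$ (Theorem 3.1).
- It is $O(\log|S|)$-competitive against each day's best subset of $S$. It is $O(\log k)$-competitive against each day's best set $S_i$, when the benchmark pays for all of $S_i$ (Theorem 3.2).
- It remains $O(\log|S|)$-competitive if the suggestions move, at an extra charge of $O(f\log(1+n\eta/f))$ for a move of length $\eta$ (Theorem 3.3).

RETRACE is also worst-case optimal up to a constant on each day, with no additive term (Theorem 3.4). Our lower bounds show that the one-time charge is necessary. They also show that advice telling each client which facility to use cannot be replaced in this way.

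**Our technique.** Whenever RETRACE opens a facility, it leaves *signposts* at the client's location, at four distance scales. Signposts survive from day to day, and a new signpost erases nearby ones of the same scale. To place a facility, the algorithm either stays at the client or follows the signposts to finer and finer scales.

The advice appears only in the analysis, where it defines an ideal arrangement of signposts, called a *guide*. Roughly, each opening either repairs a signpost of the guide or can be charged to the benchmark. We then show that every guarantee achievable with knowledge of $S$ yields a good guide.

**Related work.** Online facility location with one prediction was studied by Jiang et al. [2022], Azar et al. [2022] and Fotakis et al. [2025]. With $k$ suggestions per client, Anand et al. [2022] obtain an $O(\log k)$-competitive fractional solution. Lattanzi et al. [2026] round such solutions online, with constant loss for uniform costs. All these algorithms are given their predictions.

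Khodak et al. [2022] learn predictions across instances for other problems, competing with one fixed prediction. Hebbar et al. [2026] choose a $k$-median solution before each instance. They approximate the best fixed solution, with an additive term that grows with the number of instances and the aspect ratio. The closest question to ours is that of Srinivas and Blum [2024]. They compete with $k$ moving predictions in hindsight, within a factor $O(k^4\log^2k)$, when the cost is the running time of a warm-start algorithm.

We use several known ideas. The opening probability is Meyerson's, and our hard inputs adapt the construction of Fotakis [2008]. On a tree, signposts are pointers to the last visited child, and comparing them with heavy children is the argument of Sleator and Tarjan [1983]. Our greedy guides are a metric version of the heaviest-child rule of Almanza et al. The value function in Section 7.1 is modelled on the mistake trees of Littlestone [1988].

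## 2 Preliminaries

Let $(X,d)$ be a metric space. On day $t=1,\dots,T$ a nonempty sequence $P_t$ of at most $n$ clients arrives online. We assume $n\ge16$, and all sequences are fixed in advance. Each day starts with no open facility, and facilities can be opened anywhere at cost $f$. The algorithm keeps its memory between days.

Write $d(P,F)=\sum_{p\in P}d(p,F)$, and let
$$\mathrm{COST}(P,F)=f|F|+d(P,F),\qquad \mathrm{OPT}(P,S)=\min_{\emptyset\ne F\subseteq S}\mathrm{COST}(P,F).$$
The unrestricted optimum is $\mathrm{OPT}(P)$. Advice sets are finite and nonempty, and their points are called *sites*. We write $S(x,r)=\{y\in S:d(x,y)\le r\}$. Logarithms are binary unless another base is shown.

In the algorithm and in all proofs we rescale so that $f=1$. We set
$$r_i=10^{-i},\qquad W(j)=\{j-1,j,j+1,j+2\},\qquad L=\lceil\log_{10}n\rceil .$$
All hidden constants are absolute. We do not optimize them.

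## 3 Algorithm RETRACE

The algorithm keeps a set $M_i$ of signposts for each integer level $i$. These sets are initially empty.

**Algorithm 1** RETRACE

1. **for** each day **do**
2. &emsp;$\Phi\leftarrow\emptyset$ (the open facilities)
3. &emsp;**for** each client $p$ **do**
4. &emsp;&emsp;$\delta_p\leftarrow\min\{1,d(p,\Phi)\}$, where $d(p,\emptyset)=\infty$
5. &emsp;&emsp;**with probability** $\delta_p$ **do** ($p$ is *active*)
6. &emsp;&emsp;&emsp;let $j$ satisfy $r_{j+1}<\delta_p\le r_j$ (the *level* of $p$)
7. &emsp;&emsp;&emsp;**for** $i\in W(j)$: $M_i\leftarrow\{x\in M_i:d(x,p)>2r_i\}\cup\{p\}$ (a *post* at level $i$)
8. &emsp;&emsp;&emsp;by a fair coin, set $z_p\leftarrow p$ ($p$ *stays*) or $z_p\leftarrow$ WALK$(p,j-1)$ ($p$ *walks*)
9. &emsp;&emsp;&emsp;open $z_p$ and add it to $\Phi$
10. &emsp;&emsp;assign $p$ to its nearest facility in $\Phi$

**Algorithm 2** WALK$(y,\ell)$

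1. **for** each $i\ge\ell$ with $M_i\neq\emptyset$, in increasing order, **do**
2. &emsp;**if** some $x\in M_i$ has $d(x,y)\le r_i$ **then** $y\leftarrow x$
3. **return** $y$

Points of $M_i$ are more than $2r_i$ apart, so the point $x$ in WALK is unique. The algorithm stores at most four signposts per opening, uses only distances between clients, and runs in polynomial time. We denote its total cost by $\mathrm{ALG}$.

To state the main theorem, we describe what can be guaranteed with knowledge of $S$.

**Definition.** Let $a:S\to[1,\infty)$ and $\gamma\ge1$. The pair $(a,\gamma)$ is *attainable* if some randomized online algorithm for a single day has expected cost at most
$$f\,a(c)+\gamma\, d(P,\{c\})$$
for every $c\in S$ and every sequence $P$ of at most $n$ clients located in $S$. This algorithm may depend on $X,S,a,\gamma$ and $n$.

The function $a$ allows an algorithm to favor some sites, for instance those it knows will be useful most often.

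**Theorem 3.1.** *Let $(a,\gamma)$ be attainable for $S$. For all nonempty $F_1,\dots,F_T\subseteq S$,*
$$\mathbb E[\mathrm{ALG}]=O\Big(\sum_t\Big(f\sum_{c\in F_t}a(c)+\gamma\,d(P_t,F_t)\Big)+f|S|\log n\Big).$$

Let $\rho(S)$ be the infimum of the values $\rho$ for which some algorithm that knows $S$ has expected cost at most $\rho\,\mathrm{OPT}(P,S)$ on all inputs with at most $n$ clients. Every such $\rho$ is at least $1$, and the pair $a\equiv\rho$, $\gamma=\rho$ is attainable. This gives the following.

**Corollary 3.1.1.** *For every $S$, $\ \mathbb E[\mathrm{ALG}]=O\big(\rho(S)\sum_t\mathrm{OPT}(P_t,S)+f|S|\log n\big)$.*

The next theorem gives explicit bounds.

**Theorem 3.2.** *Let $w$ be a probability distribution with support $S$. For all nonempty $F_1,\dots,F_T\subseteq S$,*
$$\mathbb E[\mathrm{ALG}]=O\Big(\sum_t\Big(d(P_t,F_t)+f\sum_{c\in F_t}\log\Big(2+\frac1{|F_t|\,w(c)}\Big)\Big)+f|S|\log n\Big).$$

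**Corollary 3.2.1.** *For all $S_1,\dots,S_k$ with union $S$,*
$$\mathbb E[\mathrm{ALG}]=O\Big(\min\Big\{\log(2|S|)\sum_t\mathrm{OPT}(P_t,S),\ \log(2k)\sum_t\min_i\mathrm{COST}(P_t,S_i)\Big\}+f|S|\log n\Big).$$

*Proof.* For the first bound take $w$ uniform. For the second take $w(c)=\sum_{i:c\in S_i}1/(k|S_i|)$, and let $F_t$ be the best $S_i$ on day $t$. ∎

**Theorem 3.3.** *Let the advice on day $t$ be $S^t=\{s_1^t,\dots,s_m^t\}$. Then*
$$\mathbb E[\mathrm{ALG}]=O\Big(\log(2m)\sum_t\mathrm{OPT}(P_t,S^t)+fm\log n+f\sum_{t\ge2}\sum_{e=1}^m\log\Big(1+\frac{n\,d(s_e^t,s_e^{t-1})}f\Big)\Big).$$

**Theorem 3.4.** *On every day $t$, the expected cost of RETRACE is $O\big(\frac{\log n}{\log\log n}\big)\mathrm{OPT}(P_t)$.*

Our proofs allow any initial signposts that the algorithm could have produced. Hence Theorems 3.1–3.3 also hold on every interval of days, with advice chosen for that interval.

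## 4 Lower Bounds

These bounds apply to randomized algorithms that know the metric. We prove them in Section 9.

**Theorem 4.1.** *Let $C\ge1$ and let $m\ge1$ be an integer. There is a finite metric in which, for every algorithm without advice, some input of $m$ days and some set $S$ of $m$ points, pairwise at distance $f$, give expected cost at least*
$$C\sum_t\mathrm{OPT}(P_t,S)+fm\Big(\frac{\log(n/4)}{8\log(8C)}-C\Big).$$

For such a set $S$, opening a facility at each new client location attains $a\equiv1$, $\gamma=1$. So the additive term in Theorem 3.1 cannot be replaced by $o(f|S|\log n)$.

**Theorem 4.2.** *Let $H,T\ge1$ be integers and let $n\ge4(8H)^{H-1}$. There are finite metrics and distributions over inputs of $T$ days with the following properties.*

*(i) There are $2^H$ fixed singleton advice sets, the best of which costs at most $5f/4$ on each day. Every algorithm, even one that knows these sets, pays at least $3fHT/8$ in expectation.*

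*(ii) There is a set $S$ of $2^H$ points, drawn together with the input, such that assigning each client to its nearest point of $S$, opened on first use, costs at most $9f/4$ per day. Every algorithm without advice pays at least $3fHT/8$ in expectation.*

Part (i) is Fotakis's construction repeated daily. It shows that, for large $n$, the logarithmic factors of Corollary 3.2.1 do not disappear over time. Part (ii) limits what can be learned. The per-client benchmark of Anand et al. cannot be matched within a constant factor, even with one suggestion per client.

## 5 Properties of Algorithm RETRACE

Let $y_i$ be the position of a walk just before level $i$, and let $z$ be its endpoint. The step at level $i$ has length at most $r_i$, so
$$d(y_i,z)\le\tfrac{10}9r_i.\tag{1}$$

**Fact 5.1.** *Every active client satisfies $d(p,z_p)<\delta_p/90$. Moreover, $\mathbb E[\mathrm{ALG}]$ is at most twice the expected number of active clients.*

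*Proof.* A client $p$ of level $j$ has just become a signpost at all levels of $W(j)$. If it walks, then $y_{j+3}=p$, and (1) gives $d(p,z_p)\le r_{j+1}/90<\delta_p/90$.

An inactive client has $\delta_p<1$ and pays $\delta_p$. So every client pays at most $\delta_p$ for service, and it is active with conditional probability $\delta_p$. ∎

The next lemma shows that three correct signposts prevent a walk from ending at the corresponding distance from a point.

**Lemma 5.2.** *Let $c\in X$. Suppose that for each $i\in\{j-1,j,j+1\}$ some $x_i\in M_i$ has $d(x_i,c)\le r_i/20$. Then the endpoint $z$ of a walk starting at a level at most $j-1$ satisfies $d(z,c)\le r_{j+1}/5$ or $d(z,c)>5r_j$.*

*Proof.* Assume $d(z,c)\le5r_j$. By (1),
$$d(y_j,x_{j-1})\le\big(\tfrac{10}9+5+\tfrac12\big)r_j<r_{j-1}.$$
If the walk had found no signpost at level $j-1$, then $y_{j-1}=y_j$ would have been within reach of $x_{j-1}$, a contradiction. Hence $y_j\in M_{j-1}$, and separation gives $y_j=x_{j-1}$.

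Since $d(x_{i-1},x_i)\le r_i/2+r_i/20<r_i$ for $i=j,j+1$, the walk next moves to $x_j$ and then to $x_{j+1}$. By (1), $d(z,c)\le(\frac12+\frac{10}9)r_{j+2}<r_{j+1}/5$. ∎

We also need a counting lemma. Define the *ring*
$$A_j(c)=\{x\in X:\ r_{j+5}<d(x,c)\le r_{j-2}\}.$$

**Lemma 5.3.** *Let $Y$ be finite. For each $j\ge0$, let $C_j\subseteq Y$ have pairwise distances greater than $r_{j+5}$, and suppose that $A_j(c)\cap Y\ne\emptyset$ for all $c\in C_j$. Then $\sum_j|C_j|\le18|Y|$.*

*Proof.* Let $\nu(i)$ be the largest size of a subset of $Y$ with pairwise distances greater than $r_i$. Fix $j$ and a subset $B$ attaining $\nu(j-3)$. Call $c\in C_j$ *attached* if $d(c,B)\le r_{j+6}$.

Adding the unattached points to $B$ keeps all distances greater than $r_{j+6}$. So there are at most $\nu(j+6)-\nu(j-3)$ of them.

Distinct attached points are attached to distinct points of $B$. For each attached $c$, choose $c'\in A_j(c)\cap Y$. The distance from $c'$ to the corresponding point of $B$ lies in $(r_{j+6},2r_{j-2}]$. Points of $B$ are more than $10r_{j-2}$ apart, so adding all the points $c'$ to $B$ also keeps distances greater than $r_{j+6}$.

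Thus $|C_j|\le2(\nu(j+6)-\nu(j-3))$. Since $\nu$ is nondecreasing and at most $|Y|$, the sum telescopes to at most $18|Y|$. ∎

## 6 Analysis Against a Guide

A *guide* is a finite set $G$ of pairs $(g,i)$, with $g\in X$ and $-1\le i\le L+1$, in which distinct points of the same level $i$ are more than $5r_i$ apart. A pair $(g,i)$ *hits* $c$ if $d(c,g)\le r_{i+2}$. If no pair of level $i$ hits $c$, then $c$ is *missed* at level $i$.

Let $Z\subseteq X$ be a finite set of *landmarks*. A level $j\in\{0,\dots,L-1\}$ is *exposed* for $c$ if $c$ is missed at some level of $W(j)$ and $A_j(c)\cap Z=\emptyset$. Let $\mu_b(c;G,Z)$ be the largest number of exposed levels for $c$ that are pairwise at least $b$ apart. Landmarks will be needed only for Theorem 3.2.

All our upper bounds follow from the next statement.

**Proposition 6.1.** *Let $b\ge3$ be an integer. For each day fix a finite nonempty set $F_t\subseteq X$, landmarks $Z_t$ and a guide $G_t$, independently of the algorithm's coins. Put $G_0=\emptyset$ and $\Gamma=\sum_t|G_t\setminus G_{t-1}|$. From any reachable initial signposts,*
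$$\mathbb E[\mathrm{ALG}]=O\Big(\Gamma+\sum_t\Big(10^b\,d(P_t,F_t)+|F_t|+|Z_t|+\sum_{c\in F_t}\mu_b(c;G_t,Z_t)\Big)\Big).$$

For a client $p$ of day $t$, let $c_p$ be its nearest point of $F_t$, with ties broken in a fixed way. Put $\beta=10^{b+1}\ge10^4$. Call $p$ *good* if $\delta_p>1/n$ and $d(p,c_p)\le\delta_p/\beta$, and *bad* otherwise. This is determined before the coins of $p$ are tossed. A good active client has its level in $\{0,\dots,L-1\}$.

Let $N$ and $N_{\rm bad}$ count the good and the bad active clients over all days. Bad clients satisfy $\delta_p\le1/n+\beta\,d(p,c_p)$, so
$$\mathbb E[N_{\rm bad}]\le\sum_t\big(1+\beta\,d(P_t,F_t)\big).\tag{2}$$

By Fact 5.1, a good active client has $d(z_p,c_p)\le\delta_p/80$. If $p$ precedes another good active client $q$ of the same day, then $d(q,z_p)\ge\delta_q$, and hence
$$d(c_p,c_q)\ge\delta_q-(\delta_p+\delta_q)/80.\tag{3}$$
In particular, if both have level $j$, then
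$$d(c_p,c_q)>r_j/20.\tag{4}$$

Let $Y_t$ consist of $F_t$, $Z_t$ and the facilities opened by bad clients on day $t$. A good active client $p$ of day $t$ and level $j$ is called

- a *root* if $\delta_p=1$;
- *crowded* if $A_j(c_p)\cap Y_t\ne\emptyset$;
- *exposed* if $j$ is exposed for $c_p$ with respect to $G_t$ and $Z_t$;
- *plain* if it is neither a root nor crowded.

Let $N_{\rm root}$, $N_{\rm crowd}$ and $N_{\rm exp}$ count the first three kinds, which may overlap.

**Lemma 6.2.** *We have*
$$N_{\rm root}\le\sum_t|F_t|,\qquad N_{\rm crowd}\le18\Big(N_{\rm bad}+\sum_t(|F_t|+|Z_t|)\Big),\qquad \mathbb E[N_{\rm exp}]\le2\sum_t\sum_{c\in F_t}\mu_b(c;G_t,Z_t).$$

*Proof.* Roots have level $0$, so by (4) the roots of one day have distinct points $c_p$.

For the second bound, apply Lemma 5.3 to $Y_t$, with $C_j$ the set of points $c_p$ of that day's crowded clients of level $j$. By (4), these points are distinct and sufficiently separated.

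For the third bound, suppose that a good active client $p$ of level $j$ stays. A later good active client $q$ of the same day with $c_q=c_p$ has $\delta_q\le d(p,q)\le(\delta_p+\delta_q)/\beta$. Thus $\delta_q\le r_j/(\beta-1)\le r_{j+b}$, and the level of $q$ is at least $j+b$. So at most $\mu_b(c;G_t,Z_t)$ exposed clients with $c_p=c$ stay on day $t$. Whether a client is exposed is determined before its fair coin is tossed, so half of the exposed clients stay in expectation. ∎

For a plain client $p$, choose a nearest facility open at its arrival. The client that opened this facility is the *parent* of $p$.

**Lemma 6.3.** *The parent of a plain client of level $j$ is good and has level at most $j$. No client is the parent of two plain clients.*

*Proof.* Let $q$ be the parent of $p$. Then $d(p,z_q)=\delta_p$, so
$$0.99\,\delta_p\le d(c_p,z_q)\le1.01\,\delta_p.\tag{5}$$
Hence $z_q\in A_j(c_p)$. Since $p$ is not crowded, $q$ is good. If $q$ had level greater than $j$, then $d(z_q,c_q)\le\delta_q/80<\delta_p/80$. By (5), the point $c_q$ would lie in $A_j(c_p)$, making $p$ crowded.

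Now suppose that plain clients $p$ and $p'$, in this order, have the same parent. Put $\delta=\max\{\delta_p,\delta_{p'}\}$. By (3) and (5),
$$3\delta\ \ge\ d(c_p,c_{p'})\ \ge\ \max\{\delta_{p'},\ \delta_p-\delta_{p'}\}-\delta/40\ \ge\ \delta/2-\delta/40.$$
So the client attaining the maximum $\delta$ is crowded, a contradiction. ∎

Let $N_{\rm fix}$ count the plain clients that are not exposed and whose parent walked. The next lemma is where signposts from earlier days help.

**Lemma 6.4.** $N_{\rm fix}\le3\Gamma+12(N_{\rm bad}+N_{\rm crowd}+N_{\rm exp})$.

*Proof.* Call a pair $(g,i)$ of the current guide *covered* if $M_i$ has a point within $r_i/50$ of $g$. We regard each post as a single operation. A post *repairs* a pair if it turns it from uncovered to covered, and *damages* it if it does the opposite. We prove three facts.

*Fact 1. Let $p$ be a good active client of level $j$, let $i\in W(j)$, and let $(g,i)$ hit $c_p$. Then $(g,i)$ is covered after the post of $p$ at level $i$.*

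Indeed, $d(p,g)\le r_{j+4}+r_{i+2}\le r_i/50$.

*Fact 2. There are at most $\Gamma+4(N_{\rm bad}+N_{\rm crowd}+N_{\rm exp})$ repairs.*

A post of $p$ at level $i$ can damage $(g,i)$ only if $d(p,g)\le2r_i+r_i/50$. By the separation of the guide, at most one pair satisfies this inequality.

Suppose that $p$ is good and neither crowded nor exposed. Its ring contains no landmark, so $c_p$ is hit at every level of $W(j)$. At each of these levels, the hitting pair is the only one that could be damaged, and Fact 1 shows that it is not. Hence there are at most $4(N_{\rm bad}+N_{\rm crowd}+N_{\rm exp})$ damages in total.

While a pair remains in the guide, its repairs and damages alternate. Pairs enter the guide $\Gamma$ times, and the fact follows.

*Fact 3. $N_{\rm fix}$ is at most three times the number of repairs.*

Let $p$ be counted by $N_{\rm fix}$, with day $t$, level $j$ and parent $q$. As above, $c_p$ is hit at every level of $W(j)$. By Lemma 6.3, the walk of $q$ started at a level at most $j-1$. By (5), it ended at a distance from $c_p$ in $(r_{j+1}/5,\,5r_j]$.

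By Lemma 5.2, for some $i\in\{j-1,j,j+1\}$ the set $M_i$ had no point within $r_i/20$ of $c_p$ during that walk. Since $1/50+1/100<1/20$, the pair $(g,i)$ hitting $c_p$ was uncovered at that time. By Fact 1, it is covered after the posts of $p$. So it was repaired on day $t$, and we charge $p$ to the triple $(t,g,i)$.

Suppose that two clients $p,p'$ of the same level $j$ are charged to one triple. Then $d(c_p,c_{p'})\le2r_{i+2}\le r_j/5$. Together with (4), this makes them crowded, which is impossible. Only three levels can charge a given triple, and the fact follows.

Facts 2 and 3 give the lemma. ∎

PROOF OF PROPOSITION 6.1. Let $N_{\rm stay}$ count the good active clients that stay. By Lemma 6.3, at most $N_{\rm stay}$ plain clients have a parent that stayed. Therefore
$$N\le N_{\rm root}+N_{\rm crowd}+N_{\rm exp}+N_{\rm stay}+N_{\rm fix}.$$
Since $\mathbb E[N_{\rm stay}]=\mathbb E[N]/2$, Lemma 6.4 gives
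$$\tfrac12\,\mathbb E[N]\le3\Gamma+\mathbb E\big[N_{\rm root}+13(N_{\rm bad}+N_{\rm crowd}+N_{\rm exp})\big].$$
By Fact 5.1, $\mathbb E[\mathrm{ALG}]\le2\,\mathbb E[N+N_{\rm bad}]$. The claim follows from (2) and Lemma 6.2. ∎

## 7 From Advice to Guides

For fixed advice we use one guide, built greedily, on all days.

**Lemma 7.1.** *Let $v$ be a real function on the nonempty subsets of $S$, and let $h\ge3$ be an integer. There is a guide with at most $(L+3)|S|$ pairs such that, whenever $c\in S$ is missed at a level $i\in\{-1,\dots,L+1\}$, some $g\in S$ satisfies*
$$r_{i+2}<d(c,g)\le5r_i\qquad\text{and}\qquad v(S(g,r_{i+h}))\ge v(S(c,r_{i+h})).$$
*These two balls are more than $r_{i+3}$ apart, and both are contained in $S(c,r_{i-1})$.*

*Proof.* For each $i$, scan the sites $x$ in nonincreasing order of $v(S(x,r_{i+h}))$. Keep $x$ if it is more than $5r_i$ away from all sites already kept at this level. A missed site $c$ was rejected because of an earlier kept site $g$, and $(g,i)$ does not hit $c$. The last claim follows from the triangle inequality. ∎

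### 7.1 Proof of Theorem 3.1

We choose $v$ so that many misses would produce a hard input for every algorithm that knows $S$.

Define a *$\gamma$-tree* recursively. A single point of $X$ is a $\gamma$-tree. Two $\gamma$-trees can be joined under a new root with a *separation* $D\in[4/n,1]$ if their leaf sets are at distance at least $D$ and each has diameter at most $D/(8\gamma)$.

A $\gamma$-tree defines a random input. For each non-root node $u$ whose parent has separation $D$, fix a point $x(u)$ within $D/(8\gamma)$ of every leaf below $u$. Any leaf below $u$ qualifies. Follow a random path $u_0,\dots,u_H$ from the root to a leaf $c$, choosing children by fair coins. Let $D_s$ be the separation of $u_{s-1}$. For $s=1,\dots,H$, present a batch of $\lceil1/D_s\rceil$ clients at $x(u_s)$.

**Lemma 7.2.** *This input $P$ has at most $n$ clients, and $d(P,\{c\})\le H/(4\gamma)$. Every randomized online algorithm has expected cost at least $\frac38\mathbb E[H]$ on it.*

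*Proof.* We have $D_{s+1}\le D_s/8$, so there are at most $\sum_s2/D_s\le\frac{16}7\cdot\frac n4\le n$ clients. Batch $s$ contributes at most $(2/D_s)\cdot D_s/(8\gamma)=1/(4\gamma)$ to $d(P,\{c\})$.

Let $U_s$ be the set of points at distance less than $D_s/2$ from the leaf set of $u_s$, and put $U_{H+1}=\emptyset$. These sets are nested. If $u_s$ is not a leaf, the two possible sets $U_{s+1}$ are disjoint. Charge to step $s$ the service cost of batch $s$ and all facilities ever opened in $U_s\setminus U_{s+1}$. Nothing is charged twice.

Condition on the algorithm's coins and on $u_0,\dots,u_s$. If $U_s$ contains no facility after batch $s$, then each client of the batch paid at least $D_s/2-D_s/8$, for a total of at least $3/8$. Otherwise, fix such a facility. It lies outside $U_{s+1}$ with probability at least $1/2$. So every step that occurs has conditional expected charge at least $3/8$. ∎

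PROOF OF THEOREM 3.1. Give a $\gamma$-tree with leaves in $S$ the value $\min_c\big(\mathrm{depth}(c)-8a(c)\big)$, where $c$ ranges over its leaves. Let $v(B)$ be the largest value of a $\gamma$-tree with leaves in $B$. The maximum exists because the leaves of a tree are distinct. The function $v$ is monotone, and $v(\{c\})=-8a(c)$.

First, we show that $v(S)\le0$. Take any $\gamma$-tree with leaves in $S$, choose the points $x(u)$ among its leaves, and run an algorithm attaining $(a,\gamma)$. Lemma 7.2 gives
$$\tfrac38\,\mathbb E[H]\le\mathbb E[a(c)]+\tfrac14\,\mathbb E[H].$$
So some leaf $c$ has depth at most $8a(c)$.

Second, apply Lemma 7.1 with $h=3+\lceil\log_{10}(16\gamma)\rceil$, and let $G$ be the resulting guide. Suppose that $c$ is missed at a level $i$ with $r_{i+3}\ge4/n$. The two balls of the lemma have diameter at most $2r_{i+h}\le r_{i+3}/(8\gamma)$. Their best trees can therefore be joined with separation $r_{i+3}$, which gives
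$$v(S(c,r_{i-1}))\ge1+v(S(c,r_{i+h})).$$
By monotonicity, every exposed level $j$ with $r_{j+5}\ge4/n$ satisfies
$$v(S(c,r_{j-2}))\ge1+v(S(c,r_{j+h+2})).$$

Third, take $b=h+4$. For levels at least $b$ apart, these increases occur over nonoverlapping ranges of radii. All values lie in $[-8a(c),0]$, so there are at most $8a(c)$ such levels. At most six levels $j\le L-1$ have $r_{j+5}<4/n$. Hence $\mu_b(c;G,\emptyset)\le8a(c)+6$.

Finally, $10^b=O(\gamma)$ and $\Gamma=O(|S|\log n)$. Proposition 6.1 gives the theorem. ∎

### 7.2 Proof of Theorem 3.2

Let $G$ be the guide of Lemma 7.1 for $v=w$ and $h=3$. Landmarks account for the misses between two heavy balls.

**Lemma 7.3.** *For every $\theta\in(0,1]$ there is a set $Z$ with $|Z|\le1/\theta$ such that each $c\in S$ has $O(\log(2+\theta/w(c)))$ exposed levels.*

*Proof.* For $x\in S$, let $R_x$ be the least radius with $w(S(x,R_x))\ge\theta$. Scan the sites by nondecreasing $R_x$. Put $x$ in $Z$ if $S(x,R_x)$ is disjoint from the balls already chosen. Then $|Z|\le1/\theta$, and $d(x,Z)\le2R_x$ for all $x\in S$.

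Let $j$ be exposed for $c$. Choose a missed level $i\in W(j)$, and let $g$ be as in Lemma 7.1. If $w(S(c,r_{i+3}))\ge\theta$, then $R_g\le r_{i+3}$. Some landmark then has distance from $c$ in $(8r_{i+3},6r_i]$. It lies in $A_j(c)$, a contradiction. So $w(S(c,r_{i+3}))<\theta$. Since the two balls of Lemma 7.1 are disjoint, we obtain
$$w(S(c,r_{j+5}))<\theta\qquad\text{and}\qquad w(S(c,r_{j-2}))\ge2\,w(S(c,r_{j+5})).$$

List the exposed levels of one residue class modulo $7$ in decreasing order. Along this list, $w(S(c,r_{j+5}))$ starts at $w(c)$ or more, at least doubles at each step, and stays below $\theta$. The claim follows. ∎

PROOF OF THEOREM 3.2. On day $t$, use $G$ and the landmarks of Lemma 7.3 for $\theta=1/|F_t|$. Then $|Z_t|\le|F_t|$ and $\Gamma=O(|S|\log n)$. Apply Proposition 6.1 with $b=3$. ∎

### 7.3 Proof of Theorem 3.3

For moving advice we need guides that change little from day to day. We use the following result.

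**Fact 7.4** (Censor-Hillel et al. [2016]). *Fix two graphs that differ by the insertion or deletion of one vertex with its edges. Order the vertices uniformly at random, and build a maximal independent set of each graph greedily in this order. The two sets differ in $O(1)$ vertices in expectation.*

PROOF OF THEOREM 3.3. For each index $e\in[m]$ and level $i\in\{-1,\dots,L+1\}$, keep an *anchor*, initially $s_e^1$. On day $t$, reset the anchor to $s_e^t$ if it is more than $r_{i+3}$ away from $s_e^t$. At level $i$, join two indices by an edge if their anchors are within distance $5r_i$.

Draw one random order of $[m]$, independently of the algorithm. Let level $i$ of $G_t$ consist of the anchors of the greedy maximal independent set on day $t$. Then $G_t$ is a guide.

First, we bound $\Gamma$. Write $\eta_e^t=d(s_e^t,s_e^{t-1})$. A site travels more than $r_{i+3}$ between consecutive settings of its level-$i$ anchor. So this anchor is reset at most $\sum_t\min\{1,\eta_e^t/r_{i+3}\}$ times. Since $r_{L+4}\ge10^{-5}/n$,
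$$\sum_{i=-1}^{L+1}\min\{1,\eta/r_{i+3}\}=O(\log(1+n\eta)).$$
A reset is a vertex deletion followed by an insertion, and the graphs do not depend on the random order. By Fact 7.4,
$$\mathbb E[\Gamma]=O\Big(m\log n+\sum_{t\ge2}\sum_e\log(1+n\eta_e^t)\Big).$$

Second, we bound the misses by a random-order argument as in Fakcharoenphol et al. [2004]. Fix $c\in S^t$, and let $\kappa(r)$ count the indices whose site is within $r$ of $c$. Consider the first index, in the random order, among those counted by $\kappa(r_{i-1})$. Suppose that its site is within $r_{i+3}$ of $c$. Then its anchor is within $2r_{i+3}\le r_{i+2}$ of $c$. All its neighbors have sites within $5r_i+3r_{i+3}\le r_{i-1}$ of $c$, so they come later in the order. Its anchor is therefore in the guide and hits $c$. Thus
$$\Pr[c\text{ is missed at level }i]\le1-\frac{\kappa(r_{i+3})}{\kappa(r_{i-1})}\le\ln\frac{\kappa(r_{i-1})}{\kappa(r_{i+3})}.$$
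The sum over $i$ is at most $4\ln m$, and each miss exposes at most four levels.

Apply Proposition 6.1 with $b=3$, no landmarks, and $F_t$ optimal in $S^t$. Averaging over the order gives the theorem. ∎

## 8 Robustness

Almanza et al. make TAKEHEED robust by combining it with Meyerson's algorithm, through the scheme of Mahdian et al. [2012]. RETRACE needs no such combination, because the clients that stay already provide robustness.

PROOF OF THEOREM 3.4. Condition on the signposts at the start of day $t$. Apply Proposition 6.1 to this day alone, with an empty guide, no landmarks, any finite nonempty $F\subseteq X$, and $b=3+\lfloor\frac12\log_{10}L\rfloor$. Then $\Gamma=0$, $10^b=O(\sqrt L)$ and $\mu_b\le1+L/b$. The expected cost is therefore $O(\log n/\log\log n)\cdot\mathrm{COST}(P_t,F)$. ∎

## 9 Lower Bounds: the Analysis

Let $\mathcal T(H,\gamma)$ be the tree metric on the nodes of a complete binary tree of depth $H$, in which a node of depth $s<H$ is at distance $(8\gamma)^{-s}/2$ from each leaf below it. Its diameter is $1$. If $n\ge4(8\gamma)^{H-1}$, its leaves form a $\gamma$-tree with $D_s=(8\gamma)^{1-s}$, and Lemma 7.2 applies with $x(u)=u$.

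In both proofs the paths of different days are independent. When we apply Lemma 7.2 to one day, we can thus treat the earlier days as part of the algorithm's coins.

PROOF OF THEOREM 4.1. Let $H=1+\lfloor\log(n/4)/\log(8C)\rfloor$. Take $m$ copies of $\mathcal T(H,C)$, with distance $1$ between points of different copies. On day $t$, present the random input of copy $t$. Let $S$ consist of the $m$ leaves reached.

Each day has expected cost at least $3H/8$, while $C\cdot\mathrm{OPT}(P_t,S)\le C+H/4$. The expected total difference is at least $m(H/8-C)$, so some outcome of the paths attains this bound. ∎

PROOF OF THEOREM 4.2. For (i), use $\mathcal T(H,H)$ with one advice set per leaf, and draw a new random input each day. Lemma 7.2 gives both bounds.

For (ii), let $\Lambda$ be the leaf set of $\mathcal T(H,H)$. We add a small coordinate that breaks ties between leaves. Let $Q=[T]\cup(\Lambda^T\times\Lambda)$. Put $t$ and $(\sigma,c)$ at distance $1/n$ if $\sigma_t=c$. Put all other pairs of distinct points of $Q$ at distance $2/n$. This is a metric. Let $X=\mathcal T(H,H)\times Q$, with the sum of the two distances.

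Draw $\sigma\in\Lambda^T$ uniformly, and set $S=\{(c,(\sigma,c)):c\in\Lambda\}$. On day $t$, present the input leading to the leaf $\sigma_t$ inside the slice $\mathcal T(H,H)\times\{t\}$. By Lemma 7.2, an algorithm without advice pays at least $3H/8$ per day in expectation.

Now consider a client $(u,t)$ of this input. In the first coordinate, no leaf is closer to $u$ than $\sigma_t$. In the second coordinate, $(\sigma,\sigma_t)$ is strictly closer to $t$ than every other $(\sigma,c)$. So all clients of day $t$ have the same nearest point in $S$. Opening it and serving them costs at most $1+1/4+n\cdot(1/n)=9/4$. ∎

## 10 Conclusion

With uniform costs and repeated instances, the worst-case guarantee offered by a set of suggested facilities can be recovered, up to a constant factor, without seeing the set. The price is $O(\log n)$ extra facilities per suggestion, paid once. Our results are theoretical, and the constants in the analysis are large. We leave open whether they extend to deterministic algorithms and to non-uniform facility costs.

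## References

M. Almanza, F. Chierichetti, S. Lattanzi, A. Panconesi, G. Re. Online facility location with multiple advice. *NeurIPS*, 2021.

K. Anand, R. Ge, A. Kumar, D. Panigrahi. Online algorithms with multiple predictions. *ICML*, 2022.

Y. Azar, D. Panigrahi, N. Touitou. Online graph algorithms with predictions. *SODA*, 2022.

K. Censor-Hillel, E. Haramaty, Z. Karnin. Optimal dynamic distributed MIS. *PODC*, 2016.

J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 2004.

D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 2008.

D. Fotakis, E. Gergatsouli, T. Gouleakis, N. Patris, T. Tolias. Improved bounds for online facility location with predictions. *AAAI*, 2025.

A. Hebbar, R. Ge, A. Kumar, D. Panigrahi. Learning-augmented algorithms for $k$-median via online learning. arXiv:2603.18157, 2026.

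S. H.-C. Jiang, E. Liu, Y. Lyu, Z. G. Tang, Y. Zhang. Online facility location with predictions. *ICLR*, 2022.

M. Khodak, M.-F. Balcan, A. Talwalkar, S. Vassilvitskii. Learning predictions for algorithms with predictions. *NeurIPS*, 2022.

S. Lattanzi, D. Panigrahi, O. Svensson. Online rounding and learning augmented algorithms for facility location. *ICLR*, 2026.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

M. Mahdian, H. Nazerzadeh, A. Saberi. Online optimization with uncertain information. *ACM Transactions on Algorithms*, 2012.

A. Meyerson. Online facility location. *FOCS*, 2001.

D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.

V. Srinivas, A. Blum. Competitive strategies to use "warm start" algorithms with predictions. arXiv:2405.03661, 2024.
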